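# The Optimal Number of Evaluations for Finding the Closest Root of Monotone Nonlinear Equations under an Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** Under a linear error bound, derivative-free projection methods approach some root of a Lipschitz monotone equation at a linear rate. We determine what it costs to find the root closest to the starting point. Let $\kappa\ge2$ be the ratio of the Lipschitz constant to the error bound constant, and let $R$ bound the distance to that root. For every dimension $n\ge4$ and accuracy $\varepsilon\le R/10$, the best deterministic method needs $\Theta(n\log(1+K/n))$ function evaluations in the worst case. Here $K=\kappa R^2/\varepsilon^2$ without constraints and $K=\kappa^2R^2/\varepsilon^2$ with a convex constraint. In sufficiently high dimension we also find the optimal order for randomized methods, both for monotone mappings and for convex gradients. This second result allows Hölder and more general error bounds, with modulus at most $1/40$ of the Lipschitz constant. It shows that Halpern's iteration for nonexpansive mappings is optimal in that setting. The main tool is a Lipschitz monotone mapping built from a running maximum.

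**Keywords:** monotone equations; closest root; error bound; projection method; Halpern iteration; lower complexity bounds

**MSC:** 65K05; 47H05; 47J25; 90C60

## 1. Introduction

We study the problem

$$F(x)=0,\qquad x\in E, \tag{1}$$

for a closed convex set $E\subseteq\mathbb R^n$ and a Lipschitz monotone mapping $F:\mathbb R^n\to\mathbb R^n$. Its solution set $S$ is closed and convex. When $S$ has more than one point, one often wants the root $x^\dagger$ closest to a given initial guess, such as the minimum norm solution of an underdetermined system.

Large problems of the form (1) are commonly solved by combining a cheap search direction with the hyperplane projection of Solodov and Svaiter [1]. Abubakar et al. [2] gave such a method with a modified Fletcher–Reeves direction. They describe it as a local solver aimed at the closest root, in contrast with global solvers that find all roots. Their convergence theorem, however, concerns only the residual. This raises the question of whether any method can find the closest root as cheaply as projection methods find some root.

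Several schemes converge to $x^\dagger$, including Tikhonov regularization [3], Halpern's iteration [4] and hybrid projection methods [5]. The residual of Halpern's iteration is well understood [6,7], and the optimal residual rate for nonexpansive mappings is known exactly [8]. The selection of a particular root is studied in bilevel optimization. Zhang et al. [9] showed that it is in general intractable for zero-respecting first-order methods. Upper bounds under error bound or sharpness assumptions were obtained by Chen et al. [10] for convex minimization and by Samadi and Yousefian [11] for monotone problems. To our knowledge, matching lower bounds for the closest root under an error bound have not been given.

In this article we prove such bounds. Under a linear error bound with condition number $\kappa\ge2$, the deterministic complexity is

$$\Theta\big(n\log(1+K/n)\big)$$

for all $n\ge4$ and $\varepsilon\le R/10$, with $K$ as in the abstract (Theorem 2). For fixed $\kappa$ and large $n$, the closest root therefore costs $\Theta(R^2/\varepsilon^2)$ evaluations, while some root costs only $O(\log(R/\varepsilon))$. In sufficiently high dimension, Theorems 1 and 3 also cover randomized methods, gradient mappings and general error bounds. Table 1 lists the main cases.

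**Table 1.** Optimal number of evaluations for $\|x-x^\dagger\|\le\varepsilon$, for small $\varepsilon$ and sufficiently large $n$. The error bound modulus is at most $1/40$ of the Lipschitz constant. In the last column, all data other than $\varepsilon$ and $n$ are fixed.

| Mapping | Constraint | Linear error bound | Hölder error bound of order $p\ge1$ |
|---|---|---|---|
| monotone | none | $\kappa R^2/\varepsilon^2$ | $\varepsilon^{-2p}$ |
| monotone | convex set | $\kappa^2R^2/\varepsilon^2$ | $\varepsilon^{2-4p}$ |
| convex gradient | none | $\sqrt\kappa\,R/\varepsilon$ | $\varepsilon^{-p}$ |
| convex gradient | convex set | $\kappa R/\varepsilon$ | $\varepsilon^{1-2p}$ |

Affine examples, such as those in [8], cannot give the unconstrained lower bounds (Remark 2). We instead turn a list of affine inequalities into a Lipschitz monotone mapping whose value depends only on the successive maxima of the list. This allows a nonsmooth convex problem to be hidden inside a well-conditioned equation. The hidden problems are adapted from Nemirovski and Yudin [12] and Nemirovski [13]. For gradients we use local smoothing as in [14], and the argument with random directions follows [13,15].

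The dimension-free upper bounds rest on standard regularization ideas. In low dimension we use a centroid method. Cutting methods for fixed points were studied in [16], and our use of a Gaussian prior is in the spirit of [17].

Section 2 gives the assumptions and the algorithms. Section 3 proves the upper bounds. Section 4 constructs the worst-case problems and proves the lower bounds.

## 2. Algorithm

The norm is Euclidean, and $P_D$ denotes the projection onto a nonempty closed convex set $D$. We recall its standard properties.

**Lemma 1** ([18]). *The mappings $P_D$ and $I-P_D$ are monotone and nonexpansive. For $x\in\mathbb R^n$ and $y\in D$,*

$$\langle x-P_Dx,\,y-P_Dx\rangle\le0,\qquad \|P_Dx-y\|^2\le\|x-y\|^2-\|x-P_Dx\|^2 .$$

We place the starting point at the origin and make the following assumptions.

- $(C_1)$ $0\in E$, $S\neq\emptyset$, and $x^\dagger=P_S(0)$ satisfies $\|x^\dagger\|\le R$.
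- $(C_2)$ $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y\in\mathbb R^n$.
- $(C_3)$ $F$ is $L$-Lipschitz on $\mathbb R^n$.
- $(C_4)$ For a nondecreasing modulus $\mu:(0,3R]\to(0,L]$ and all $x\in E\setminus S$ with $\|x\|\le2R$,
$$\|F(x)\|\ge\mu(\delta)\,\delta,\qquad\text{where }\delta=\operatorname{dist}(x,S).$$

A constant $\mu$ gives a linear error bound, with condition number $\kappa=L/\mu$. The choice $\mu(\delta)=\mu_0\delta^{p-1}$ gives a Hölder error bound of order $p$.

**Definition 1.** *The class $\mathcal P_2$ consists of all pairs $(F,E)$ satisfying $(C_1)$–$(C_4)$, and $\mathcal P_1$ consists of those with $E=\mathbb R^n$. A method knows $n,L,R,\mu$ and $E$. It evaluates $F$ at adaptively chosen points of $\mathbb R^n$ and returns a point $\hat x$. Its error is $\|\hat x-x^\dagger\|$, and its cost is its worst-case number of evaluations.*

For the class $\mathcal P_j$, $j\in\{1,2\}$, and for $0<\varepsilon\le R$, put

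$$\kappa(\varepsilon)=\frac{L}{\mu(\varepsilon^2/R)},\qquad K(\varepsilon)=\kappa(\varepsilon)^j\,\frac{R^2}{\varepsilon^2}. \tag{2}$$

Then $K(\varepsilon)\ge1$ and $K(\varepsilon/2)\ge4K(\varepsilon)$. We use the regularized mapping

$$A_\varepsilon=F+L(I-P_E)+\lambda I,\qquad \lambda=\frac{L}{8K(\varepsilon)}. \tag{3}$$

It is $\lambda$-strongly monotone and $\Lambda$-Lipschitz with $\Lambda=3L$, so it has a unique zero $x_\varepsilon$. Note that $\Lambda/\lambda=24K(\varepsilon)$.

Fix $B\ge1$. For a $\Lambda$-Lipschitz mapping $A$ and a point $x$ with $A(x)\ne0$, choose any direction $d$ with

$$\langle A(x),d\rangle=-\|A(x)\|^2,\qquad\|d\|\le B\|A(x)\|.$$

The direction $-A(x)$ qualifies. So does the modified Fletcher–Reeves direction, for a suitable $B$, by [2, Lemma 2]. The projection step is

$$\alpha=\frac1{2B^2\Lambda},\quad z=x+\alpha d,\quad g=A(z),\quad \zeta=\frac{\langle g,x-z\rangle}{\|g\|^2},\quad x^+=x-\zeta g. \tag{4}$$

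If $A(x)=0$, we set $x^+=x$.

**Algorithm 1:** Regularized projection method.

**Step 0.** Put $\varepsilon_i=2^i\varepsilon$. Let $i$ be the largest integer with $\varepsilon_i\le R$, and set $x=0$.

**Step 1.** Starting from $x$, take $\lceil2160B^2K(\varepsilon_i)\rceil$ steps (4) with $A=A_{\varepsilon_i}$. Call the result $x$.

**Step 2.** If $i=0$, return $x$. Otherwise decrease $i$ by one and go to Step 1.

In low dimension, the last stages are replaced by the next procedure. It applies to a $\lambda$-strongly monotone, $\Lambda$-Lipschitz mapping $A$ whose zero lies within distance $\rho$ of a known point $x_c$. The number $q\ge1$ is the desired reduction factor.

**Algorithm 2:** Gaussian centroid method.

**Step 0.** Put
$$\tau=\frac{\rho}{6q}\sqrt{\frac\lambda\Lambda},\qquad \sigma^2=\tau^2+\frac{\rho^2}n,\qquad N=\Big\lceil2n\Big(1+\log\frac{\sigma^2}{\tau^2}\Big)\Big\rceil .$$
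Let $\Gamma$ be the Gaussian measure with mean $x_c$ and covariance $\sigma^2I$, and let $D_0=\mathbb R^n$.

**Step 1.** For $k=0,\dots,N-1$, let $x_k$ be the centroid of $\Gamma$ restricted to $D_k$. If $A(x_k)=0$, return $x_k$. Otherwise put
$$z_k=x_k-\frac{A(x_k)}{2\Lambda},\qquad g_k=A(z_k),\qquad D_{k+1}=\{y\in D_k:\langle g_k,y-x_k\rangle\le0\}.$$

**Step 2.** Return any $y$ with $\|y-x_c\|\le\rho$ and $\langle g_k,z_k-y\rangle\ge\lambda\|z_k-y\|^2$ for all $k$.

**Remark 1.** *The zero of $A$ satisfies the conditions in Step 2, so such a point exists. Algorithm 2 serves to bound the number of evaluations. We make no claim about its arithmetic cost.*

## 3. Convergence Analysis

By Lemma 1, $\langle x^\dagger,x^\dagger-P_Sx\rangle\le0$. Hence

$$\langle x^\dagger,x^\dagger-x\rangle\le R\operatorname{dist}(x,S)\qquad\text{for all }x. \tag{5}$$

**Lemma 2.** *For every problem in $\mathcal P_j$, we have $\|x_\varepsilon-x^\dagger\|\le\sqrt2\,\varepsilon$.*

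**Proof.** The mapping $F+L(I-P_E)$ is monotone, vanishes on $S$, and equals $-\lambda x_\varepsilon$ at $x_\varepsilon$. Thus $\langle x_\varepsilon,x_\varepsilon-x^\dagger\rangle\le0$. With $\delta=\operatorname{dist}(x_\varepsilon,S)$, this and (5) give

$$\|x_\varepsilon\|\le R,\qquad\|x_\varepsilon-x^\dagger\|^2\le R\delta .$$

Put $r=\varepsilon^2/R$ and $\bar\mu=\mu(r)$. It suffices to show that $\delta\le2r$. Suppose that $\delta>2r$.

If $j=1$, then $\bar\mu\delta\le\|F(x_\varepsilon)\|\le\lambda R=\bar\mu r/8$, a contradiction.

If $j=2$, then $\lambda R=\bar\mu^2r/(8L)$. Let $y=P_Ex_\varepsilon$ and $e=\|x_\varepsilon-y\|$. Monotonicity and Lemma 1 give

$$Le^2\le\langle-\lambda x_\varepsilon,\,x_\varepsilon-P_Sx_\varepsilon\rangle\le\lambda R\delta ,$$

so $e\le\bar\mu\delta/(4L)\le\delta/4$. Therefore $\operatorname{dist}(y,S)\ge3\delta/4>r$. Since $\|y\|\le R$, assumption $(C_4)$ yields

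$$\tfrac34\bar\mu\delta\le\|F(y)\|\le\lambda R+2Le\le\tfrac1{16}\bar\mu\delta+\tfrac12\bar\mu\delta ,$$

again a contradiction. □

**Lemma 3.** *Let $A$ be $\Lambda$-Lipschitz and $\lambda$-strongly monotone, where $0\le\lambda\le\Lambda$. Let $A(x^*)=0$ and $A(x)\ne0$. Then the step (4) satisfies $g\neq0$, $\zeta\ge2\alpha/9$ and*

$$\|x^+-x^*\|^2\le\|x-x^*\|^2-\frac{\alpha^2}9\|A(x)\|^2-\frac{4\alpha\lambda}9\|z-x^*\|^2\le\Big(1-\frac{\lambda}{18B^2\Lambda}\Big)\|x-x^*\|^2. \tag{6}$$

**Proof.** Lipschitz continuity gives $\|g\|\le\frac32\|A(x)\|$ and

$$\langle g,x-z\rangle\ge\alpha\|A(x)\|^2-\Lambda\alpha^2\|d\|^2\ge\tfrac\alpha2\|A(x)\|^2 .$$

This proves the first two claims. Next,

$$\|x^+-x^*\|^2=\|x-x^*\|^2-\zeta\langle g,x-z\rangle-2\zeta\langle g,z-x^*\rangle ,$$

and $\langle g,z-x^*\rangle\ge\lambda\|z-x^*\|^2$. This gives the first inequality in (6). The second follows from

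$$\alpha^2\|A(x)\|^2\ge B^{-2}\|x-z\|^2\ge2\alpha\lambda\|x-z\|^2$$

and $2\|x-z\|^2+2\|z-x^*\|^2\ge\|x-x^*\|^2$. □

**Lemma 4.** *Algorithm 2 returns a point within $\rho/q$ of the zero $x^*$ of $A$.*

**Proof.** We use two known facts. First, a closed half-space containing the centroid of a log-concave probability density has probability at least $1/e$ [19]. Hence $\Gamma(D_N)\le(1-1/e)^N$. Second, a centered Gaussian vector satisfies Šidák's inequality [20],

$$\Pr(|Z_k|\le c_k\text{ for all }k)\ge\prod_k\Pr(|Z_k|\le c_k).$$

Suppose that Step 2 returns $y$ with $\|y-x^*\|>\rho/q$, and put $\bar y=(y+x^*)/2$. Averaging the inequalities of Step 2 for $y$ and $x^*$ gives $\langle g_k,z_k-\bar y\rangle\ge\lambda\rho^2/(4q^2)$. Lemma 3 with $B=1$ then gives

$$\langle g_k,x_k-\bar y\rangle\ge\frac{\|g_k\|^2}{9\Lambda}+\frac{\lambda\rho^2}{4q^2}\ge2\tau\|g_k\| .$$

So $D_N\supseteq\bar y+W$, where $W=\{w:|\langle g_k,w\rangle|\le2\tau\|g_k\|\text{ for all }k\}$.

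The set $W$ is symmetric and $\|\bar y-x_c\|^2\le n\sigma^2$. Pairing $w$ with $-w$ in the Gaussian integral gives $\Gamma(\bar y+W)\ge e^{-n/2}\,\Gamma(x_c+W)$. The centered Gaussian density with covariance $\sigma^2I$ is at least $(\tau/\sigma)^n$ times the one with covariance $\tau^2I$. By Šidák's inequality, the latter gives $W$ probability at least $0.95^N$. Therefore

$$e^{-n/2}(\tau/\sigma)^n\,0.95^N\le(1-1/e)^N .$$

This implies $N\log\frac32\le\frac n2\big(1+\log(\sigma^2/\tau^2)\big)\le N/4$, which is false. □

**Theorem 1.** *Let $0<\varepsilon\le R$ and $K=K(\varepsilon)$. On $\mathcal P_j$, a deterministic method can guarantee error at most $2\varepsilon$ at each of the following costs, with absolute implied constants:*

1. *$O(K)$;*
2. *$O(n\log(1+K/n))$;*
3. *$O(\sqrt K)$, if $F$ is the gradient of a convex function.*

**Proof.** (1) Use Algorithm 1. Suppose that stage $i$ starts within $4\varepsilon_i$ of $x^\dagger$, as the first stage does. By Lemma 2, it starts within $6\varepsilon_i$ of $x_{\varepsilon_i}$. By (6), the stage multiplies the squared distance to $x_{\varepsilon_i}$ by at most $e^{-5}<12^{-2}$. So it ends within $(\frac12+\sqrt2)\varepsilon_i\le2\varepsilon_i$ of $x^\dagger$, and the induction continues. Since $K(\varepsilon_i)\le4^{-i}K$, the total cost is $O(B^2K)$. Take $B=1$.

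(2) If $K\le n$, this follows from (1). Otherwise, let $i$ be the largest stage index with $K(\varepsilon_i)>n$. The stages with larger index cost $O(n)$ in total and leave a point within $6\varepsilon_i$ of $x_\varepsilon$. From this point, apply Algorithm 2 to $A_\varepsilon$ with $\rho=6\varepsilon_i$ and $q=12\cdot2^i$. The error is at most $2\varepsilon$ by Lemmas 2 and 4. Since $4^i<K/n$,

$$\frac{\sigma^2}{\tau^2}=1+\frac{36q^2\Lambda}{n\lambda}=O(K^2/n^2),$$

which gives the stated cost.

(3) Now $A_{\varepsilon_i}$ is the gradient of a $\lambda$-strongly convex function. After $k$ steps from $x$, Nesterov's accelerated method has objective gap at most $2\Lambda\|x-x_{\varepsilon_i}\|^2/k^2$ [21]. It therefore reduces the distance by a factor of 12 in $O(\sqrt{K(\varepsilon_i)})$ steps. Use it in Step 1 of Algorithm 1 and sum over $i$. □

For nonexpansive mappings, the first bound is attained without knowledge of $R$ or $\mu$.

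**Proposition 1.** *Let $F=I-T$ belong to $\mathcal P_1$, with $T$ nonexpansive and $L=2$. Halpern's iteration $x_0=0$, $x_k=\frac k{k+1}Tx_{k-1}$ satisfies $\|x_N-x^\dagger\|\le2\varepsilon$ whenever $N\ge K(\varepsilon)$.*

**Proof.** Put $e_k=\|x_k-x^\dagger\|^2$. By induction $e_k\le R^2$, so $\|x_k\|\le2R$. Lieder [7] proved that $\|F(x_k)\|\le2R/(k+1)$. Thus $(C_4)$ gives

$$\operatorname{dist}(x_k,S)\le\frac{\varepsilon^2}R+\frac{\kappa(\varepsilon)R}{k+1}.$$

We have $(k+1)(x_k-x^\dagger)+x^\dagger=k(Tx_{k-1}-x^\dagger)$. Taking squared norms and using (5),

$$(k+1)^2e_k\le k^2e_{k-1}+2(k+1)\varepsilon^2+2\kappa(\varepsilon)R^2 .$$

Summation gives $e_N\le2\varepsilon^2+2\kappa(\varepsilon)R^2/(N+1)\le4\varepsilon^2$. □

**Remark 2.** *Let $\mu$ be constant. Apply (4) to $F$ itself with $d=-F(x)$, and project each new iterate onto $E$. By (6) with $\lambda=0$, the iterates stay within $R$ of $x^\dagger$, and $\operatorname{dist}(x,S)^2$ contracts by the factor $1-1/(36\kappa^2)$. So some root costs $O(\kappa^2\log(R/\varepsilon))$ evaluations.*

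*If $E=\mathbb R^n$ and $S$ is affine, monotonicity makes all values of $F$ orthogonal to the directions of $S$. The same iterates then satisfy $\operatorname{dist}(x,S)=\|x-x^\dagger\|$. Hard unconstrained problems must therefore be nonlinear.*

## 4. Worst-Case Problems

The following construction turns affine inequalities into a monotone equation. For an ordered list of affine functions $\ell_1,\dots,\ell_k$, define

$$M_0=0,\quad M_i=\max\{M_{i-1},\ell_i\},\quad p_i=M_i-M_{i-1},\quad M=M_k,\quad G=\sum_{i=1}^kp_i\nabla\ell_i . \tag{7}$$

A function that does not exceed the preceding maximum at $x$ has no effect on $G(x)$.

**Lemma 5.** *Suppose that $\nabla\ell_i=a+a_i$, where $\|a\|\le1$, $a_i\perp a$ and*

$$\Big\|\sum_ic_ia_i\Big\|^2\le\sum_ic_i^2\qquad\text{for all real }c_i. \tag{8}$$

*Let $\Delta$ denote the value at $x$ minus the value at $y$. Then*

$$2\langle\Delta G,x-y\rangle\ge(\Delta M)^2+\sum_i(\Delta p_i)^2\ge\|\Delta G\|^2. \tag{9}$$

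*In particular, $I-G$ is nonexpansive, and $G$ is monotone and $2$-Lipschitz. Moreover, $\|a\|M\le\|G\|\le2M$.*

**Proof.** Since $p_i=\max\{0,\ell_i-M_{i-1}\}$, we have $\Delta p_i\,(\Delta\ell_i-\Delta M_{i-1})\ge(\Delta p_i)^2$. Hence

$$2\Delta p_i\,\Delta\ell_i\ge2\Delta p_i\,\Delta M_i=(\Delta M_i)^2-(\Delta M_{i-1})^2+(\Delta p_i)^2 .$$

Summing over $i$ gives the first inequality in (9). The second inequality and the bounds on $\|G\|$ follow from (8) and the orthogonal decomposition $G=Ma+\sum_ip_ia_i$, since $p_i\ge0$ and $\sum_ip_i=M$. Finally, (9) gives $\|x-y-\Delta G\|\le\|x-y\|$. □

By scaling, we assume from now on that $L=2$ and $R=1$. All our problems hide a sign $\omega\in\{-1,1\}$ in the same way.

Write $x=(s,t,v,u)\in\mathbb R^3\times\mathbb R^{n-3}$. Take $\gamma>0$, $\theta\ge0$ and $0<\rho\le\frac12$, and put $\beta=4\gamma\rho$. For $j=1$, let $E=\mathbb R^n$ and $\theta=0$. For $j=2$, let $E=\{s=0\}$. Put $\ell_0(x)=\theta s+\gamma(\frac12-t)$. Given finitely many affine functions $h_1,h_2,\dots$ of $u$, define $M$ and $G$ by (7) from the list

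$$\ell_0+3\beta(v-\rho),\quad\ell_0+3\beta(-v-\rho),\quad\ell_0+h_1,\quad\ell_0+h_2,\quad\dots,\quad\ell_0+\beta(\rho-\omega v). \tag{10}$$

Only the last function depends on $\omega$. Lemma 5 applies if

$$\theta^2+\gamma^2\le1,\qquad19\beta^2\le1,\qquad\text{and the vectors }\nabla h_i\text{ satisfy (8).} \tag{11}$$

**Lemma 6.** *Let $\Omega$ be a closed convex set that is stable under changing $s$ and under increasing $t$. Suppose that it contains a point $(0,\frac12,\omega\rho,z)$ with $\|z\|\le\rho$ and $h_i(z)\le0$ for all $i$. Put $S=\{x\in E\cap\Omega:M(x)=0\}$. Then:*

1. *the point $x^\dagger=P_S(0)$ satisfies $\|x^\dagger\|\le1$ and $\omega v^\dagger\ge\rho/2$;*
2. *$\operatorname{dist}(y,S)\le M(y)/\gamma$ for $y\in E\cap\Omega$;*
3. *wherever $h_i(u)\ge12\gamma\rho^2$, the last function in (10) is at most the maximum of $\ell_0+h_i$ and the first two functions.*

**Proof.** (1) The given point lies in $S$, so $\|x^\dagger\|^2\le\frac14+2\rho^2\le1$. Thus $t^\dagger\le\frac12+2\rho^2$. The last function in (10) is nonpositive at $x^\dagger$, so $\beta(\rho-\omega v^\dagger)\le2\gamma\rho^2=\beta\rho/2$.

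(2) Increasing $t$ by $M(y)/\gamma$ lowers every function in (10) by $M(y)$.

(3) If $|v|\ge2\rho$, then $\rho-\omega v\le3(|v|-\rho)$. Otherwise $\beta(\rho-\omega v)\le3\beta\rho=12\gamma\rho^2$. □

### 4.1. Deterministic Methods in Every Dimension

**Theorem 2.** *Let $\mu$ be constant, $\kappa=L/\mu\ge2$, $n\ge4$ and $0<\varepsilon\le R/10$. The least cost of a deterministic method with error at most $\varepsilon$ on $\mathcal P_j$ is*

$$\Theta\Big(n\log\Big(1+\frac{\kappa^jR^2}{n\varepsilon^2}\Big)\Big),\qquad j=1,2,$$

*with absolute implied constants.*

**Proof.** The upper bound is Theorem 1(2) applied with $\varepsilon/2$.

For the lower bound, take $\rho=3\varepsilon$, $\gamma^2=(2/\kappa)^j$, $\Omega=\mathbb R^n$ and $F=G$. If $j=2$, take $\theta=\sqrt{1-\gamma^2}$. Let $m\le n-3$ and $J$ be positive integers with

$$256^Jm\le(18\gamma\rho)^{-2}. \tag{12}$$

We show that $mJ$ evaluations do not suffice. We may assume that the method makes exactly this many. Only the first $m$ coordinates of $u$ will be used, and $\|\cdot\|_\infty$ refers to these.

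*Construction.* Divide the queries into $J$ rounds of $m$ queries. Put $z^0=0$ and $r_k=4^{-k}\rho/\sqrt m$. Consider a query in round $k$ with last component $u$. Among the coordinates not yet used in this round, choose $l$ maximizing $|u_l-z_l^{k-1}|$. Set $z^k_l=z^{k-1}_l\pm r_k$, with the sign chosen so that

$$|u_l-z_l^k|=|u_l-z_l^{k-1}|+r_k .$$

Append to the list of the $h_i$ the two functions

$$u'\mapsto4^{-k}\big(\pm(u'_l-z_l^k)-r_k/3\big).$$

Answer the query by (7), using the first two functions in (10) and the functions $\ell_0+h_i$ defined so far.

*Consistency of the answers.* Once round $k$ is complete, the maximum of its functions is

$$H_k(u)=4^{-k}\big(\|u-z^k\|_\infty-r_k/3\big).$$

Let $u$ come from a query in round $k$, and put $D=\|u-z^k\|_\infty$. By the choice of $l$, we have $D\ge r_k$, and $H_k(u)$ is attained by a function already defined when that query was answered. For $k'>k$ we have $\|z^{k'}-z^k\|_\infty\le r_k/3$, so

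$$H_{k'}(u)\le\tfrac134^{-k}D\le\tfrac234^{-k}D\le H_k(u).$$

Also $H_k(u)\ge\frac2316^{-J}\rho/\sqrt m\ge12\gamma\rho^2$ by (12). By Lemma 6(3), the last function in (10) has no effect either. Hence all answers agree with the final mapping $G$, for both values of $\omega$.

*Membership in $\mathcal P_j$.* The point $z=z^J$ satisfies $\|z\|\le\rho/3$ and $H_k(z)\le0$ for all $k$, as Lemma 6 requires. For each coordinate, the squared slopes of the $h_i$ sum to at most $2\sum_{k\ge1}16^{-k}<1$. This gives (8) by the Cauchy–Schwarz inequality. By (12), $\beta\le1/72$, so (11) holds. The mapping $G$ vanishes on $S$, and for $x\in E$, Lemmas 5 and 6 give

$$\|G(x)\|\ge\sqrt{\theta^2+\gamma^2}\;\gamma\operatorname{dist}(x,S)=\frac2\kappa\operatorname{dist}(x,S).$$

So $S$ is the solution set, and both problems belong to $\mathcal P_j$.

*Conclusion.* The method returns the same point for both signs. For one of them $\omega\hat v\le0$, and by Lemma 6(1) the error is at least $\rho/2>\varepsilon$.

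It remains to choose $m$ and $J$. Put $K=\kappa^j/\varepsilon^2$. The right side of (12) is at least $K'=K/12000$.

- If $K'\ge256(n-3)$, take $m=n-3$ and $J=\lfloor\log_{256}(K'/m)\rfloor$.
- If $256\le K'<256(n-3)$, take $J=1$ and $m=\lfloor K'/256\rfloor$.

In both cases $mJ$ is at least an absolute constant times $n\log(1+K/n)$. If $K'<256$, it suffices to show that one evaluation is necessary. This follows from the two mappings $F(x)=2(x\pm e_1)$, where $e_1$ is a unit vector. □

### 4.2. Randomized Methods and General Error Bounds

Now let $\mu$ be any modulus with $\mu\le L/40$. Fix $0<\varepsilon\le1$, write $\kappa=\kappa(\varepsilon)\ge40$ and $K=K(\varepsilon)$, and suppose that $K\ge4000$. For orthonormal vectors $w_1,\dots,w_m\in\mathbb R^{n-3}$, put

$$\rho=\frac\varepsilon8,\qquad b=\frac\rho{\sqrt m},\qquad\eta=\frac b{12m},\qquad\gamma=\frac b{25\rho^2},\qquad h_i(u)=b-4i\eta-\langle w_i,u\rangle,$$

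$$\Omega=\big\{x:\ t\ge\tfrac12,\ |v|\le\rho,\ \|u\|\le\rho,\ \langle w_i,u\rangle\ge-\eta\text{ for }1\le i\le m\big\}.$$

Lemma 6 applies with $z=b\sum_iw_i$. On $E\cap\Omega$, every function in (10) is at most $b$. Hence

$$M(y)/\gamma\le25\rho^2\le\varepsilon^2/2\qquad(y\in E\cap\Omega). \tag{13}$$

**Problem 1.** Monotone mapping. Take $m=\lfloor(\kappa/20)^j(25\rho)^{-2}\rfloor$, and $\theta=\frac12$ if $j=2$. Let

$$F(x)=x-y+\tfrac12G(y),\qquad y=P_\Omega x .$$

Here $1\le\lfloor K/4000\rfloor\le m\le K$.

**Problem 2.** Convex gradient. Take $m=\lfloor\sqrt{K/2400}\rfloor\ge1$, and $\theta=\gamma\kappa/4$ if $j=2$. Let

$$F(x)=x-y,\qquad y=\arg\min_{y'\in\Omega}\big\{\eta M(y')+\tfrac12\|x-y'\|^2\big\}.$$

This $F$ is the gradient of a convex Moreau envelope, and it is $1$-Lipschitz [18].

**Lemma 7.** *Both problems belong to $\mathcal P_j$, and their solution set is the set $S$ of Lemma 6. In Problem 1, $I-F$ is nonexpansive.*

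**Proof.** In both problems $F$ vanishes on $S$. Let $x\in E$ and $\delta=\operatorname{dist}(x,S)>0$. The modulus $\mu$ is nondecreasing, with $\mu(\varepsilon^2)=2/\kappa$ and $\mu\le1/20$. So the claim about the solution set and $(C_4)$ will both follow from

$$\|F(x)\|\ge2\delta/\kappa\quad\text{if }\delta\le\varepsilon^2,\qquad\quad\|F(x)\|\ge\delta/8\quad\text{if }\delta>\varepsilon^2. \tag{14}$$

*Problem 1.* We have $(20/\kappa)^j\le\gamma^2\le2(20/\kappa)^j$ and $\beta=4/(25\sqrt m)$, so (11) holds. Hence $I-F=(I-\frac12G)P_\Omega$ is nonexpansive, and $F$ is monotone and $2$-Lipschitz.

Projection onto $\Omega$ leaves $s$ unchanged, so $y\in E$. By Lemma 6(2),

$$\delta\le\|x-y\|+M(y)/\gamma. \tag{15}$$

Let $\bar x=P_Sx$ and $Q=\langle G(y),y-\bar x\rangle$. By (9), $2Q\ge\|G(y)\|^2$ and $2Q\ge M(y)^2$. With Lemma 1 this gives

$$\|x-F(x)-\bar x\|^2\le\|y-\bar x\|^2-\tfrac12Q\le\delta^2-\|x-y\|^2-\tfrac14M(y)^2 .$$

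Consequently,

$$2\delta\|F(x)\|\ge\|x-y\|^2+\tfrac14M(y)^2. \tag{16}$$

If $\delta>\varepsilon^2$, then (13) and (15) give $\|x-y\|\ge\delta/2$, and (16) gives $\|F(x)\|\ge\delta/8$.

For $j=1$, the Cauchy–Schwarz inequality in (15), followed by (16), gives $\delta^2\le(1+4/\gamma^2)\,2\delta\|F(x)\|$. Thus $\|F(x)\|\ge\gamma^2\delta/10\ge2\delta/\kappa$.

For $j=2$, the $s$-component of $F(x)$ is $M(y)/4$. So $M(y)\le4\|F(x)\|$, and $\|x-y\|\le\|F(x)\|+M(y)\le5\|F(x)\|$. By (15), $\|F(x)\|\ge\gamma\delta/9\ge2\delta/\kappa$.

*Problem 2.* The point $\tilde y=P_Ey$ lies in $E\cap\Omega$, and $\|x-\tilde y\|\le\|F(x)\|$. Therefore

$$\delta\le\|F(x)\|+M(\tilde y)/\gamma .$$

If $\delta>\varepsilon^2$, then (13) gives $\|F(x)\|\ge\delta/2$. Now let $\delta\le\varepsilon^2$.

If $M(y)=0$, then $M(\tilde y)\le\theta\|F(x)\|$. Hence $\delta\le(1+\kappa/4)\|F(x)\|\le\frac\kappa2\|F(x)\|$.

If $M(y)>0$, then $F(x)$ is $\eta$ times a convex combination of the gradients in (10), plus a normal vector of $\Omega$. Its $s$-component is therefore $\eta\theta$, and its $t$-component is at most $-\eta\gamma$. Since $\eta\gamma=1/(300m^2)\ge8/K$, we obtain for both values of $j$

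$$\|F(x)\|\ge\eta\max\{\gamma,\theta\}\ge2\varepsilon^2/\kappa .$$

This proves (14). □

For $1\le k\le m$, define $F^{(k)}$ in the same way as $F$, with the same parameters, but with two omissions. Omit from (10) all functions after $\ell_0+h_k$, and omit from $\Omega$ the constraints with $i>k$. Then $F^{(k)}$ depends on $w_1,\dots,w_k$, but not on the other vectors or on $\omega$.

**Lemma 8.** *Let $x=(s,t,v,u)$, and let $u^\perp$ be the component of $u$ orthogonal to $w_1,\dots,w_{k-1}$. Suppose that*

$$|\langle w_i,u\rangle|\le\frac{\eta}{4\rho}\|u^\perp\|\qquad(k\le i\le m). \tag{17}$$

*Then, in both problems, $F=F^{(k)}$ in a neighborhood of $x$.*

**Proof.** Let $y$ be the projection or minimizer in the definition of $F^{(k)}(x)$, and let $u'$ be its last component. The set $\Omega$ has nonempty interior, so the optimality conditions give

$$(1+\nu)u'=u+\sum_{i\le k}(\pi_i+\xi_i)w_i .$$

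Here $\nu\ge0$ comes from the constraint $\|u'\|\le\rho$, and $0\le\pi_i\le\eta$, with $\pi_i=0$ in Problem 1. The multiplier $\xi_i\ge0$ vanishes unless $\langle w_i,u'\rangle=-\eta$.

Take components orthogonal to $w_1,\dots,w_k$. Since $\eta/(4\rho)\le\frac12$, condition (17) gives $(1+\nu)\rho\ge\|u^\perp\|/2$. Thus $|\langle w_i,u\rangle|/(1+\nu)\le\eta/2$ for $i\ge k$, and so

$$\langle w_k,u'\rangle\le\tfrac32\eta,\qquad|\langle w_i,u'\rangle|\le\tfrac12\eta\quad(i>k).$$

The omitted constraints therefore hold strictly at $y$, and $h_i(u')<h_k(u')$ for $i>k$. Also $h_k(u')\ge b/2>2\beta\rho$, while $\beta(\rho-\omega v')\le2\beta\rho$ for the $v$-component $v'$ of $y$. So every omitted function is strictly smaller than $\ell_0+h_k$ at $y$.

Near $y$, the omissions thus change none of $\Omega$, $M$ and $G$. By convexity, $y$ is also the projection or minimizer that defines $F(x)$. Since $y$ depends continuously on $x$, the same holds at all points near $x$. □

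**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Let $\mu\le L/40$, $0<\varepsilon\le R$, $K=K(\varepsilon)$ and $n\ge CK^5$. Suppose that a randomized method has error at most $\varepsilon/20$ with probability at least $2/3$ on every problem in $\mathcal P_j$. Then its cost is at least $cK$. If the guarantee is required only for gradients of convex functions, its cost is at least $c\sqrt K$.*

**Proof.** If $K<4000$, the mappings $2(x\pm e_1)$ show that one evaluation is necessary, which suffices. Otherwise use Problem 1 or Problem 2, respectively. Choose the orthonormal system $w_1,\dots,w_m$ and the sign $\omega$ uniformly and independently at random. We show that $m$ evaluations do not suffice.

Simulate the method, answering its $k$-th query with $F^{(k)}$. The $k$-th simulated query depends only on the random seed and on $w_1,\dots,w_{k-1}$. Given these, each $w_i$ with $i\ge k$ is uniform on the unit sphere of a subspace of dimension at least $n-2-m$. By Chebyshev's inequality and a union bound, (17) fails at some query with probability at most

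$$\frac{m^2(4\rho/\eta)^2}{n-2-m}=\frac{48^2m^5}{n-2-m}\le\frac1{10},$$

provided that $C$ is large enough. Outside this event, Lemma 8 and induction show that the real run equals the simulated run.

The simulated output is independent of $\omega$. By Lemma 6(1), an error of at most $\varepsilon/20<\rho/2$ requires $\omega\hat v>0$. The average probability of success is therefore at most $\frac12+\frac1{10}<\frac23$. So the guarantee fails on some fixed problem, which lies in the required class by Lemma 7. □

Theorems 1 and 3 match up to absolute factors in the cost and in the accuracy. For linear and Hölder error bounds, a fixed factor in $\varepsilon$ changes $K(\varepsilon)$ by a fixed factor. This gives Table 1.

**Corollary 1.** *Consider the problems $F=I-T$ in $\mathcal P_1$ with $T$ nonexpansive, $L=2$ and $\mu\le1/20$, and let $0<\varepsilon\le R$. Suppose that, in every dimension, some method of cost $N$ has error at most $\varepsilon/20$ with probability at least $2/3$ on each of them. Then Halpern's iteration has error at most $2\varepsilon$ on each of them after $O(N)$ steps.*

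**Proof.** Problem 1 and the mappings $2(x\pm e_1)$ have the form $I-T$ with $T$ nonexpansive. The proof of Theorem 3 thus gives $N\ge cK(\varepsilon)$. Now apply Proposition 1. □

**Remark 3.** *Lemma 8 gives equality on a neighborhood of each query. Hence Theorem 3 remains true if each evaluation also returns the Clarke generalized Jacobian of $F$. In particular, it applies to semismooth Newton and Levenberg–Marquardt methods.*

## 5. Conclusions

We have determined the deterministic evaluation complexity of the closest root of a Lipschitz monotone equation, with and without a convex constraint. The result holds in every dimension $n\ge4$, under a linear error bound with $\kappa\ge2$ and for $\varepsilon\le R/10$. It shows that no deterministic method converges to the closest root at a linear rate independent of the dimension, although projection methods do so for some root.

In sufficiently high dimension and for moduli $\mu\le L/40$, we obtained matching bounds for randomized methods, general error bounds and convex gradients. In that setting, the projection step with the direction of [2] is optimal for monotone mappings when it is applied to the regularized mapping (3) as in Algorithm 1. Halpern's iteration is optimal for nonexpansive mappings. The exact dependence on a small dimension is not settled here for randomized methods, for gradients, or for nonconstant moduli.

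## References

1. Solodov, M.V.; Svaiter, B.F. A globally convergent inexact Newton method for systems of monotone equations. In *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*; Springer: Boston, MA, USA, 1998; pp. 355–369.
2. Abubakar, A.B.; Kumam, P.; Mohammad, H.; Awwal, A.M.; Sitthithakerngkiet, K. A modified Fletcher–Reeves conjugate gradient method for monotone nonlinear equations with some applications. *Mathematics* **2019**, *7*, 745.
3. Browder, F.E. Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces. *Arch. Ration. Mech. Anal.* **1967**, *24*, 82–90.
4. Halpern, B. Fixed points of nonexpanding maps. *Bull. Am. Math. Soc.* **1967**, *73*, 957–961.
5. Solodov, M.V.; Svaiter, B.F. Forcing strong convergence of proximal point iterations in a Hilbert space. *Math. Program.* **2000**, *87*, 189–202.
6. Sabach, S.; Shtern, S. A first order method for solving convex bilevel optimization problems. *SIAM J. Optim.* **2017**, *27*, 640–660.
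7. Lieder, F. On the convergence rate of the Halpern-iteration. *Optim. Lett.* **2021**, *15*, 405–418.
8. Park, J.; Ryu, E.K. Exact optimal accelerated complexity for fixed-point iterations. In *Proceedings of the 39th International Conference on Machine Learning*, 2022.
9. Zhang, H.; Chen, L.; Xu, J.; Zhang, J. Functionally constrained algorithm solves convex simple bilevel problems. In *Advances in Neural Information Processing Systems 37*, 2024.
10. Chen, P.; Shi, X.; Jiang, R.; Wang, J. Penalty-based methods for simple bilevel optimization under Hölderian error bounds. In *Advances in Neural Information Processing Systems 37*, 2024.
11. Samadi, S.; Yousefian, F. Improved guarantees for optimal Nash equilibrium seeking and bilevel variational inequalities. *SIAM J. Optim.* **2025**, *35*, 369–399.
12. Nemirovski, A.S.; Yudin, D.B. *Problem Complexity and Method Efficiency in Optimization*; Wiley: New York, NY, USA, 1983.
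13. Nemirovski, A. On parallel complexity of nonsmooth convex optimization. *J. Complex.* **1994**, *10*, 451–463.
14. Guzmán, C.; Nemirovski, A. On lower complexity bounds for large-scale smooth convex optimization. *J. Complex.* **2015**, *31*, 1–14.
15. Woodworth, B.; Srebro, N. Tight complexity bounds for optimizing composite objectives. *arXiv* **2016**, arXiv:1605.08003.
16. Huang, Z.; Khachiyan, L.; Sikorski, K. Approximating fixed points of weakly contracting mappings. *J. Complex.* **1999**, *15*, 200–213.
17. Kakade, S.M.; Ng, A.Y. Online bounds for Bayesian algorithms. In *Advances in Neural Information Processing Systems 17*, 2004.
18. Bauschke, H.H.; Combettes, P.L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed.; Springer: Cham, Switzerland, 2017.
19. Lovász, L.; Vempala, S. The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms* **2007**, *30*, 307–358.
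20. Šidák, Z. Rectangular confidence regions for the means of multivariate normal distributions. *J. Am. Stat. Assoc.* **1967**, *62*, 626–633.
21. Beck, A.; Teboulle, M. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* **2009**, *2*, 183–202.
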